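# Catching Up with Fewer Switches: *An Iterated-Logarithm Ladder from BIC to AIC*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian model averaging over a growing list of parametric models often misses the optimal nonparametric rate by a power of $\log n$. The switch distribution of Van Erven, Grünwald and De Rooij repairs this by averaging over sequences of models, and its analysis uses sequences with about $\log n$ switches. We ask how many switches are needed, and find that each switch replaces the remaining logarithm by its own logarithm. For histogram estimation of a smooth, nonconstant density, the cumulative risk with $m$ switches has exact order $n^{1/3}L_m(n)^{2/3}$, where $L_m$ is the $(m+1)$-fold iterated logarithm. We determine the constant and the size of the selected model. The optimal rate is reached if and only if at least $\log^* n-O(1)$ switches are allowed. This yields a necessary and sufficient condition on the prior for minimax optimality, and a prior for which model selection is both consistent and almost surely rate-optimal. If the approximation error need not follow a power law, the required number of switches rises to order $\log\log n$.

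## 1 Introduction: The Value of a Switch

We study sequential prediction and model selection with a list of parametric models of increasing size. When the truth lies outside all of them, the best-predicting model grows with the sample. Bayesian model averaging follows this growth too slowly, because it keeps charging a large model for its poor early predictions. Van Erven, Grünwald and De Rooij (2008), henceforth EGR, named this the *catch-up phenomenon*. Their *switch distribution* puts a prior on strategies that use one model for a while and then move to another. It retains the consistency of BIC and attains, in cumulative risk, the rates associated with AIC.

Bayesian model averaging is the case of zero switches, while EGR's optimality proofs use a number of switches proportional to $\log n$. We determine what happens in between, starting with an example.

### 1.1 One Logarithm per Switch

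Suppose we predict draws from a smooth density with equal-width histograms. Using $k$ bins from sample size $a$ to sample size $b$ costs roughly
$$(b-a)k^{-2}+k\log(b/a).$$
For the best $k$, a long stretch ending at $b$ therefore costs about $b^{1/3}\log^{2/3}(b/a)$. With a single stretch we get the Bayesian rate $n^{1/3}(\log n)^{2/3}$.

Now allow one switch, and place it at $t=n/(\log n)^2$. The first stretch costs $t^{1/3}(\log t)^{2/3}\le n^{1/3}$, and the second about $n^{1/3}(\log\log n)^{2/3}$. A second switch, near $n/(\log\log n)^2$, brings the total down to $n^{1/3}(\log\log\log n)^{2/3}$.

We prove that this cannot be improved, even if the switch-points and models are chosen with hindsight. Let $f$ be a positive, nonconstant Lipschitz density, and put $I=\int f'^2/f$. With at most $m$ switches, the cumulative risk $R_n$ and the selected number of bins $\hat k_n$ satisfy
$$R_n\sim\frac34\Big(\frac{In}{6}\Big)^{1/3}\lambda^{2/3},\qquad \hat k_n\sim\Big(\frac{In}{6\lambda}\Big)^{1/3}\quad\text{a.s.}$$
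This $\hat k_n$ balances the approximation error against a log-likelihood penalty of $\lambda/2$ per parameter, with $\lambda$ as follows.

| Switches | Effective penalty $\lambda$ | Resembles |
|---|---|---|
| $0$ | $\frac23\log n$ | BIC |
| $1$ | $2\log\log n$ | Hannan–Quinn |
| $2$ | $2\log\log\log n$ | |
| $\vdots$ | $\vdots$ | |
| $\log^*n+O(1)$ | bounded | AIC |

In the last row the formulas hold up to constant factors. The function $\log^*n$ counts how many logarithms it takes to bring $n$ down to $1$. It is at most $4$ for $n\le10^{1\,000\,000}$.

### 1.2 Organization

Section 2 defines the switch distribution with a budget of switches. Section 3 gives a general upper bound, the exact risk for histograms, and the exact condition on the prior. Section 4 treats model selection, and Section 5 treats densities without a power law. Section 6 carries the upper bound over to ordinary Bayesian priors. Section 7 discusses earlier work. Two short proofs that show the mechanism are in the main text, and the others are in Appendix A.

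## 2 The Switch Distribution on a Budget

### 2.1 Preliminaries

Logarithms are natural. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if this ratio is eventually bounded away from $0$ and $\infty$. The positive constants $c,C$ may change from line to line. Define
$$L_0(n)=\max\{1,\log n\},\qquad L_m(n)=\max\{1,\log L_{m-1}(n)\}.$$
Let $\mathrm{Tow}(0)=1$, $\mathrm{Tow}(j+1)=e^{\mathrm{Tow}(j)}$, and $\log^*x=\min\{j\ge0:x\le\mathrm{Tow}(j)\}$.

The data $X_1,X_2,\dots$ are i.i.d. with density $f$, and $X^n=(X_1,\dots,X_n)$. With $D$ denoting Kullback–Leibler divergence, the risk and cumulative risk of a sequential predictor $p$ are
$$r_i(f,p)=E\,D\big(f\,\|\,p(\cdot\mid X^{i-1})\big),\qquad R_n(f,p)=\sum_{i=1}^nr_i(f,p)=E\log\frac{f(X^n)}{p(X^n)}.$$

### 2.2 Limiting the Number of Switches

Let $\bar p_1,\bar p_2,\dots$ be predictors, one for each model. A *strategy* $s$ with $m$ switches consists of times $0=t_0<t_1<\dots<t_m$ and indices $k_0,\dots,k_m$. Its predictor $q_s$ uses $\bar p_{k_j}(\cdot\mid X^{i-1})$ for $t_j<i\le t_{j+1}$, where $t_{m+1}=\infty$. (EGR count segments, so their $m$ is ours plus one.)

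Fix priors $\pi_{\rm k},\pi_{\rm t}$ on the positive integers with $-\log\pi_{\rm k}(k)=O(\log(k+1))$ and $-\log\pi_{\rm t}(t)=O(\log(t+1))$. Define
$$p_{[m]}=\sum_{s\text{ with }m\text{ switches}}\Big[\pi_{\rm k}(k_0)\prod_{j=1}^m\pi_{\rm t}(t_j\mid t_j>t_{j-1})\,\pi_{\rm k}(k_j)\Big]q_s .$$
Thus $p_{[0]}$ is Bayesian model averaging. Given a prior $\pi_{\rm m}$ on $\{0,1,\dots\}$, the switch distribution is
$$p_{\rm sw}=\sum_m\pi_{\rm m}(m)\,p_{[m]}.$$
We write $\pi$ for the resulting prior on strategies, and $\bar\pi(m)=\sum_{j\ge m}\pi_{\rm m}(j)$. The selected model $\hat k_n$ is the posterior mode, given $X^n$, of the index used to predict $X_{n+1}$.

Let $n\ge2$, and suppose $s$ has $j\le m$ switches, all before time $n$, and indices at most $\bar k$. Then
$$p_{[m]}(x^n)\ge(n\bar k)^{-C(j+1)}q_s(x^n),\qquad p_{\rm sw}(x^n)\ge\bar\pi(m)\,(n\bar k)^{-C(j+1)}q_s(x^n).\tag{1}$$
Indeed, each switch-point and index of $s$ has at least polynomially small prior probability. The next switch, if there is one, falls at time $n$ or later with probability at least $\pi_{\rm t}(n)$.

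The strategy in (1) may depend on $n$, although $p_{[m]}$ and $p_{\rm sw}$ do not. The budget thus limits each explanation of the past. It does not limit how often $\hat k_n$ changes.

### 2.3 Histograms

Our lower bounds concern EGR's main example. The density $f$ lives on $[0,1]$ and satisfies $0<c_0\le f\le c_1$. The $k$-bin predictor is
$$\bar p_k(x\mid X^t)=k\,\frac{N_j+1}{t+k}\qquad\text{for $x$ in bin $j$},$$
where $N_j$ counts the first $t$ observations in the $j$th of $k$ equal bins. It is the Bayes predictor for the uniform prior on the bin probabilities.

Let $f_k$ be the binwise average of $f$, let $P_j$ be the true bin probabilities, and put $D_k=D(f\|f_k)$. Jensen's inequality and $E[1/(N_j+1)]\le1/((t+1)P_j)$ give
$$r_i(f,\bar p_k)\le D_k+\log\frac{i-1+k}{i}\le D_k+\frac ki.\tag{2}$$

**Definition 1.** The density $f$ is *regular* if $D_k\sim Bk^{-\beta}$ for some $B,\beta>0$.

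Whenever an exponent $\beta$ is given, we write
$$\gamma=\frac1{1+\beta},\qquad\delta=1-\gamma=\beta\gamma.$$

Every nonconstant Lipschitz $f$ is regular, with $\beta=2$ and $B=\frac1{24}\int f'^2/f$. This is the classical bias expansion (cf. Freedman and Diaconis, 1981). One has $D_k\sim\frac12\int(f-f_k)^2/f$, which Taylor's theorem evaluates when $f'$ is continuous. The Lipschitz case follows by approximating $f'$ in $L^2$ and using $\|g-g_k\|_2\le\|g'\|_2/k$.

Let $\mathcal M^*$ be the class of densities with $c_0\le f\le c_1$ and $|f'|\le c_2$, where $c_0<1<c_1$ and $c_2>0$. On this class $D_k\le c_2^2/(c_0k^2)$, and the minimax cumulative risk is of order $n^{1/3}$ (Yu and Speed, 1992).

## 3 Risk Convergence Rates

### 3.1 Few Switches Suffice

The upper bound holds for any list of predictors with the usual bias–variance bound.

**Theorem 1.** *Suppose $r_i(f,\bar p_k)\le A(k^{-\beta}+k/i)$ for all $i,k\ge1$. Then, for all $n\ge2$ and $m\ge0$,*
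$$R_n(f,p_{[m]})\le Cn^\gamma L_m(n)^\delta,\qquad R_n(f,p_{\rm sw})\le Cn^\gamma L_m(n)^\delta-\log\bar\pi(m),$$
*where $C$ depends only on $A$, $\beta$, $\pi_{\rm k}$ and $\pi_{\rm t}$.*

*Proof.* We may assume $m\le\log^*n$, since $L_m(n)=1$ from there on. Write $L_j=L_j(n)$, and define times backwards by
$$\tau_m=n,\qquad\tau_{j-1}=\tau_je^{-L_j/\gamma}\quad(1\le j\le m),\qquad\tau_{-1}=0.$$
For $\tau_{j-1}<i\le\tau_j$, use model $k_j=\lceil(\tau_j/L_j)^\gamma\rceil$. The sum of $1/i$ over this segment is at most $1+L_j/\gamma$. Its risk is therefore at most $C(g_j+L_j)$, where $g_j=\tau_j^\gamma L_j^\delta$.

Since $L_{j-1}\le e^{L_j}$,
$$g_{j-1}=\tau_j^\gamma e^{-L_j}L_{j-1}^\delta\le\tau_j^\gamma e^{-\gamma L_j}\le e^{-\gamma}g_j.$$
Hence $\sum_jg_j\le Cg_m=Cn^\gamma L_m^\delta$. The terms $L_j$, and the cost of describing the strategy in (1), add $O(\log n\cdot\log^*n)$. ∎

### 3.2 Histogram Density Estimation

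Let $f$ be regular. Our benchmark is the idealized risk of an oracle that uses the best number of bins at every moment:
$$G(t)=\int_0^t\min_{k>0}\Big(Bk^{-\beta}+\frac k{2u}\Big)du=\frac{(2\beta Bt)^\gamma}{2\gamma\delta}.$$
Define
$$h(\ell)=\gamma(1-e^{-\ell})^\gamma\ell^\delta,\qquad\Phi(x)=\min_{\ell\ge0}\big\{h(\ell)+e^{-\gamma\ell}x\big\},\qquad\rho_n=\gamma(\delta\log n)^\delta.$$
The next theorem says that Bayesian model averaging exceeds the benchmark by the factor $\rho_n$, and that every switch applies $\Phi$ to this factor. The variable $\ell$ is the length of the last segment on a logarithmic time scale. We write $\Phi^m$ for the $m$-fold iterate.

**Theorem 2 (Exact risk).** *For histograms and regular $f$, uniformly over $0\le m\le n^{\gamma/2}$,*
$$R_n(f,p_{[m]})\sim\Phi^m(\rho_n)\,G(n).$$
*Almost surely, the same holds with $\log\big(f(X^n)/p_{[m]}(X^n)\big)$ in place of $R_n(f,p_{[m]})$.*

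Put $\lambda_0(n)=\delta\log n$, and $\lambda_m(n)=\beta L_m(n)$ for $m\ge1$.

**Corollary 3 (The ladder and its height).** *For histograms and regular $f$:*

*(a) For each fixed $m$, $\;R_n(f,p_{[m]})\sim\gamma\,\lambda_m(n)^\delta\,G(n)$.*

*(b) For budgets $m_n\le n^{\gamma/2}$, the ratio $R_n(f,p_{[m_n]})/G(n)$*

- *tends to infinity if and only if $m_n-\log^*n\to-\infty$;*
- *is bounded if and only if $m_n\ge\log^*n-O(1)$;*
- *tends to one if and only if $m_n-\log^*n\to+\infty$.*

Together with Theorem 1, part (a) gives, for each fixed $m$,
$$\sup_{f\in\mathcal M^*}R_n(f,p_{[m]})\asymp n^{1/3}L_m(n)^{2/3}.$$
For $m=0$ this is the rate that EGR expected of Bayesian model averaging and left unproved. The lower bound holds at every nonconstant density in the class.

### 3.3 Which Priors Are Optimal?

EGR assume that $-\log\pi_{\rm m}(m)=O(m)$. The exact requirement is much weaker.

**Theorem 4.** *For histograms, the following are equivalent.*

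1. *$\sup_{f\in\mathcal M^*}R_n(f,p_{\rm sw})=O(n^{1/3})$.*
2. *$R_n(f,p_{\rm sw})=O(n^\gamma)$ for every regular $f$.*
3. *$R_n(f,p_{\rm sw})=O(n^\gamma)$ for at least one regular $f$.*
4. *There is an integer $C$ such that $-\log\bar\pi(m)\le\mathrm{Tow}(m+C)$ for all $m$.*

## 4 Model Selection

EGR leave open whether *selecting* a model with the switch distribution is as good as averaging. When switches are scarce, the selected model can be located. A strategy that switched very recently has wasted part of its budget, so the posterior favours strategies whose current segment is long. Such a segment is affordable only with a suitable model.

**Theorem 5.** *For histograms and regular $f$, the following hold almost surely.*

*(a) Suppose $\pi_{\rm m}$ has support $\{0,\dots,m\}$. Let $k_n=(2\beta Bn/\lambda_m(n))^\gamma$, the minimizer of $nBk^{-\beta}+k\lambda_m(n)/2$. Then*
$$\hat k_n\sim k_n,\qquad D\big(f\,\|\,\bar p_{\hat k_n}(\cdot\mid X^n)\big)\sim Bk_n^{-\beta}.$$

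*(b) Suppose $\pi_{\rm m}(m)\propto e^{-\mathrm{Tow}(m)}$. Then, for some constant $C$, the posterior probability that the number of switches up to time $n$ lies in $[\log^*n-C,\ \log^*n]$ tends to one. Moreover,*
$$\hat k_n\asymp n^\gamma,\qquad D\big(f\,\|\,\bar p_{\hat k_n}(\cdot\mid X^n)\big)\asymp n^{-\delta}.$$

Both criteria are also consistent. Specialized to histograms, Theorem 1 of EGR says the following. If $\pi_{\rm m}(0)>0$ and $\bar\pi(j+1)\le C\pi_{\rm m}(j)$ for all $j$, then, for every $k$ and Lebesgue-almost every $k$-bin density, almost surely $\hat k_n=k$ eventually. The priors in (a) and (b) meet this condition.

The prior in (b) is therefore consistent, minimax in cumulative risk, and almost surely rate-optimal for selection at all large sample sizes. It achieves this with only $\log^*n+O(1)$ switches.

## 5 Risk Convergence Rates without a Power Law

The answer $\log^*n$ relies on the oracle's risk being concentrated at late times, as it is under a power law. For general $f$, the bound (2) suggests the benchmark
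$$H_n=\sum_{i=1}^n\min_k\Big(D_k+\frac ki\Big).$$
Against this benchmark, $m$ switches can only be guaranteed to reduce the factor $\log n$ to its $(m+1)$st root.

**Theorem 6.** *For histograms:*

*(a) Let $\nu=\max\{2,(1+\log n)^{1/(m+1)}\}$. For all $f$ with $c_0\le f\le c_1$, all $n\ge2$ and all $m$,*
$$R_n(f,p_{[m]})\le3\nu H_n+C(m+1)\log n.$$
*In particular, $O(\log\log n)$ switches give risk at most $6H_n+O(\log n\log\log n)$.*

*(b) There are a density with $\frac12\le f\le\frac32$ and an infinite set of sample sizes along which $H_n\ge n^{1/4}/4$,*
$$\frac{R_n(f,p_{[m]})}{H_n}=(\log n)^{1/(m+1)+o(1)}\quad\text{for every fixed }m,$$
*and $R_n(f,p_{[m_n]})/H_n\to\infty$ whenever $m_n=o(\log\log n)$.*

## 6 Switching and Bayesian Priors

Suppose each $\bar p_k$ is the Bayes predictor for an i.i.d. model with prior $w_k$. A strategy $s$ with last switch-point $t$ and last index $k$ defines a new prior on model $k$:
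$$W_s(d\theta)=\int w_k(d\theta\mid y^t)\,q_s(y^t)\,dy^t.$$
With one switch this is an expected-posterior prior (Pérez and Berger, 2002), in which one model is trained on imaginary data generated by another. With $m$ switches there are $m$ rounds of imaginary training.

Let $p_W$ be the Bayes marginal for $W=\sum_s\pi(s)W_s$. This is ordinary, exchangeable model averaging, and it inherits the upper bound.

**Proposition 7.** *Under the assumption of Theorem 1,*
$$R_n(f,p_W)\le Cn^\gamma L_m(n)^\delta+\max_{j\le m}\log\frac1{\pi_{\rm m}(j)}\qquad\text{for all }m.$$
*For geometric $\pi_{\rm m}$, it follows that $R_n(f,p_W)=O(n^\gamma)$.*

*Proof.* The Bayes marginal $p_{W_s}$ for $n$ outcomes is the law of outcomes $t+1,\dots,t+n$ under $q_s$. Marginalization decreases divergence, so $R_n(f,p_{W_s})\le R_{t+n}(f,q_s)$.

Take for $s$ the strategy from the proof of Theorem 1 at horizon $2n$. Its last switch-point satisfies $t\le2ne^{-1/\gamma}\le n$. Hence $R_n(f,p_W)\le R_{2n}(f,q_s)-\log\pi(s)$, and the first claim follows because $L_m(2n)\le2L_m(n)$. For the second, take $m=\log^*n$. ∎

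## 7 Relevance and Earlier Work

### 7.1 A Conflict with Hannan and Quinn?

Hannan and Quinn (1979) showed that a strongly consistent penalty must grow at least like $\log\log n$. Yet with two switches we obtain strong consistency and an effective penalty of $2\log\log\log n$. These facts are compatible because the switch criterion has no fixed penalty. Theorem 5 describes its behaviour at regular densities, which lie outside all the models, whereas consistency concerns densities inside them.

Van der Pas and Grünwald (2018) found Hannan–Quinn behaviour for the switch criterion with two nested parametric models. Their $\log\log n$ is the cost of describing a switch-point on a dyadic grid. In our setting the description cost is negligible. The iterated logarithms come from learning parameters during the last segment, which is why further switches can remove them.

### 7.2 Earlier Work on the Logarithmic Factor

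Hall and Hannan (1988) found the order $(n/\log n)^{1/3}$ for the number of bins chosen by stochastic complexity. Rissanen, Speed and Yu (1992) and Yu and Speed (1992) showed that the logarithm disappears from the code length if the number of bins grows with time. The two ends of the ladder are thus essentially classical.

EGR (see also their 2012 journal version) made the optimal end adaptive and consistent, using oracles that switch on a geometric grid. Inequality (1) is their coding argument. To our knowledge, the intermediate rates, the $\log^*n$ and $\log\log n$ thresholds, and the characterization of $\pi_{\rm m}$ are new.

It is known that special priors can avoid the logarithm (Ghosal, Lember and Van der Vaart, 2008; Gao and Zhou, 2016). On finite alphabets, some prior matches any given predictor to within $O(\log n)$ (Ryabko, 2018). Proposition 7 adds an explicit prior derived from the switch distribution, with a rate for each number of training rounds.

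### 7.3 Budgets in Other Sequential Problems

Work on tracking the best expert (Herbster and Warmuth, 1998; Koolen and De Rooij, 2013) bounds the cost of competing with a given number of switches. Our question is how many switches the competitor needs.

Similar trade-offs occur elsewhere. In stochastic bandits, $O(\log\log n)$ switches suffice (Cesa-Bianchi, Dekel and Shamir, 2013). The closest formal analogue we know is due to Sağlam and Tardos (2013). Their $r$-round protocol for sparse set disjointness pays an $r$-fold iterated logarithm and uses a tower-shaped schedule, as does our Theorem 1.

## 8 Conclusion and Future Work

For regular densities, each switch replaces the logarithm left by the catch-up phenomenon with its logarithm, and $\log^*n+O(1)$ switches are necessary and sufficient to remove it. Three questions remain.

1. Theorem 1 is general, but our lower bounds are proved only for histograms. Their probabilistic input is Lemma 9 below. Does an analogue hold for linear regression and log-spline models?
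2. Theorem 5 holds almost surely at each fixed density. Does part (b) also hold in expectation, uniformly over $\mathcal M^*$?
3. Proposition 7 is only an upper bound. Are $\log^*n$ rounds of imaginary training necessary?

## Appendix A: Proofs

We repeatedly use that, for any predictor $p$ and event $F$,
$$E\Big[\mathbf 1_F\log\frac{f(X^n)}{p(X^n)}\Big]\ge-E\,\frac{p(X^n)}{f(X^n)}\ge-1.\tag{3}$$
This turns high-probability lower bounds on the loss into lower bounds on $R_n$.

### A.1 The Map $\Phi$

Unrolling the definition gives
$$\Phi^m(x)=\min_{0=u_0\le\dots\le u_m}\Big\{\sum_{i=1}^me^{-\gamma u_{i-1}}h(u_i-u_{i-1})+e^{-\gamma u_m}x\Big\}.\tag{4}$$

**Lemma 8.**

*(i) $\Phi$ is nondecreasing and concave, and $\Phi(cx)\ge c\,\Phi(x)$ for $0\le c\le1$. Also $\Phi(1)=1$, and $1<\Phi(x)<x$ for $x>1$.*

*(ii) $\Phi(x)\sim\gamma(\gamma^{-1}\log x)^\delta$ as $x\to\infty$.*

*(iii) Let $x_i\to\infty$ and $m_i\ge0$. Then $\Phi^{m_i}(x_i)\to\infty$ if and only if $m_i-\log^*x_i\to-\infty$, and $\Phi^{m_i}(x_i)\to1$ if and only if $m_i-\log^*x_i\to+\infty$.*

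*Proof.* (i) The first three properties hold because $\Phi$ is a minimum of affine functions with nonnegative coefficients. By Hölder's inequality,
$$1-e^{-\gamma\ell}=\gamma\int_0^\ell e^{-\gamma u}du\le h(\ell).$$
Thus $h(\ell)+e^{-\gamma\ell}x\ge1+e^{-\gamma\ell}(x-1)$. The minimum over $\ell$ is attained, so $\Phi(1)=1$ and $\Phi(x)>1$ for $x>1$. At $\ell=0$ the objective has value $x$ and derivative $\gamma(1-x)$, so $\Phi(x)<x$ for $x>1$.

(ii) Taking $\ell=\gamma^{-1}\log x$ gives the upper bound. For the lower bound, fix $\eta\in(0,1)$. If $\ell\le(1-\eta)\gamma^{-1}\log x$, the second term is at least $x^\eta$. Otherwise the first is at least $h((1-\eta)\gamma^{-1}\log x)$.

(iii) By (ii) there is $x_*>e$ such that, for $x>x_*$,
$$\Phi(x)\le\log x,\qquad\Phi(x)^{2/\delta}\ge\log(x^{2/\delta}).$$
Above $x_*$, each application of $\Phi$ therefore lowers $\log^*x$ by at least one, and lowers $\log^*(x^{2/\delta})$ by at most one. So $N(x)=\min\{j:\Phi^j(x)\le x_*\}$ satisfies $N(x)=\log^*x+O(1)$ for $x\ge1$. Since $N(\Phi^m(x))=\max\{N(x)-m,0\}$, the first equivalence follows.

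For $x>x_*$ and $j\ge0$, monotonicity gives
$$\Phi^{j+1}(x_*)\le\Phi^{N(x)+j}(x)\le\Phi^j(x_*).$$
By (i), the sequence $\Phi^j(x_*)$ stays above $1$ and decreases to $1$. This proves the second equivalence. ∎

### A.2 The Loss on a Segment

For histograms, write
$$\Lambda_k(a,b)=\sum_{t=a}^{b-1}\log\frac{f(X_{t+1})}{\bar p_k(X_{t+1}\mid X^t)},\qquad d_t(k)=D\big(f\,\|\,\bar p_k(\cdot\mid X^t)\big),$$
and let $C_k(a,b)=(b-a)D_k+\frac k2\log(b/a)$. The next lemma controls all segments and all models simultaneously.

**Lemma 9.** *Let $f$ be nonuniform with $c_0\le f\le c_1$. Fix $\varepsilon\in(0,1)$ and $0<\kappa<\kappa'<1$, and put $K=n^\kappa$ and $n_0=\lceil n^{\kappa'}\rceil$. There are events $E_n$ of probability $1-O(n^{-3})$ on which the following hold, with $\Delta=C\log^2n$.*

*(a) $\Lambda_k(a,b)\ge-\Delta$ for all $k$ and $0\le a\le b\le n$.*

*(b) $|\Lambda_k(a,b)-C_k(a,b)|\le\varepsilon C_k(a,b)+\Delta$ for $k\le K$ and $n_0\le a\le b\le n$.*

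*(c) $\Lambda_k(a,b)\ge(1-\varepsilon)\frac K2\log(b/a)-\Delta$ for $k>K$ and $n_0\le a\le b\le n$.*

*(d) $\Lambda_k(0,n_0)\le2n_0D_k+k\log(2en_0/k)+\Delta$ for $k\le K$.*

*(e) $D_k\le d_n(k)\le D_k+(2k+\Delta)/n$ for $k\le K$.*

*Proof.* It suffices to treat large $n$, and to obtain the bounds with a constant multiple of $\varepsilon$. Put $K'=n^{(\kappa+\kappa')/2}$ and $\hat P_j=(N_j+1)/(t+k)$.

*Step 1: the divergence for $k\le K'$ and $n_0\le t\le n$.* Let $\mu_j=tP_j$, which is at least a fixed positive power of $n$, and let $\xi_j=(N_j-\mu_j)/\sqrt{\mu_j}$.

First suppose the $N_j$ are independent Poisson variables with means $\mu_j$. Then $P(|\xi_j|\ge y)\le2e^{-y^2/3}$ for $y\le\sqrt{\mu_j}$. The variables $\xi_j^2\mathbf 1\{|\xi_j|\le\mu_j^{1/6}\}$ are thus independent and uniformly subexponential, with means $1-o(1)$. By Bernstein's inequality, except with probability $n^{-6}$,
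$$|\xi_j|\le\mu_j^{1/6}\ \text{ for all }j,\qquad\Big|\sum_j\xi_j^2-k\Big|\le\varepsilon k+C\log n.$$
Conditioning on $\sum_jN_j=t$ recovers the actual counts, and multiplies the exceptional probability by at most $e\sqrt t$.

On this event, uniformly in $j$,
$$w_j:=\frac{\hat P_j}{P_j}-1=\frac{\sqrt{\mu_j}\,\xi_j+1-kP_j}{\mu_j+kP_j}=o(1),$$
where $kP_j\in[c_0,c_1]$. Since $\sum_jP_jw_j=0$,
$$t\,(d_t(k)-D_k)=\sum_j\mu_j\big(w_j-\log(1+w_j)\big)=\Big(\frac12+o(1)\Big)\sum_j\xi_j^2+o(k).$$
A union bound gives, for all such $t$ and $k$,
$$\Big|d_t(k)-D_k-\frac k{2t}\Big|\le\frac{\varepsilon k+C\log n}t.\tag{5}$$
As $d_t(k)\ge D_k$ always, this proves (e).

*Step 2: the divergence for $k>K'$ and $n_0\le t\le n$.* We show that $d_t(k)\ge K/t$. Put $A=4/\|f-1\|_1$.

If $k>At$, the predictive density is within $2t/(t+k)\le\|f-1\|_1/2$ of the uniform density in $L^1$. Pinsker's inequality then bounds $d_t(k)$ below by a positive constant.

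If $k\le At$, let $S=\sum_j|\hat P_j-P_j|$. Each $N_j$ has variance $v\asymp t/k$, bounded away from zero, and fourth central moment at most $3v^2+v$. By Hölder's inequality, for any constant $x$,
$$E|N_j-x|\ge\tfrac12E|N_j-EN_j|\ge\frac{v}{2\sqrt{3v+1}}\ge c\sqrt{t/k}.$$
Hence $ES\ge c\sqrt{k/t}$. Changing one observation changes $S$ by at most $2/t$, so McDiarmid's inequality gives $S\ge ES/2$ except with probability $e^{-ck}$. Pinsker's inequality now yields $d_t(k)\ge ck/t\ge K/t$. The exceptional probabilities sum to $o(n^{-3})$.

*Step 3: from divergences to losses.* Let $z_t=\log\big(\bar p_k(X_{t+1}\mid X^t)/f(X_{t+1})\big)$. For $t<n$ the predictive density lies in $[1/n,n]$, so $|z_t|\le Z:=2\log n$.

Given $X^t$, we have $Ee^{z_t}=1$ and $Ez_t=-d_t(k)$. The inequality $e^z-1-z\ge z^2/(2+|z|)$ therefore gives $Ez_t^2\le(2+Z)d_t(k)$. For $\theta=\pm\varepsilon/(2+Z)$, the bound $e^x\le1+x+x^2$ on $[-1,1]$ yields
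$$E\big[e^{\theta(z_t+d_t(k))-\varepsilon|\theta|d_t(k)}\,\big|\,X^t\big]\le1.$$
Multiply over $t$, apply Markov's inequality at level $n^{-11}$, and take a union bound. For all $k\le n^5$ and $0\le a\le b\le n$ we obtain
$$\Big|\Lambda_k(a,b)-\sum_{t=a}^{b-1}d_t(k)\Big|\le\varepsilon\sum_{t=a}^{b-1}d_t(k)+C\log^2n.\tag{6}$$
For $a\ge1$, the sum $\sum_{t=a}^{b-1}1/t$ lies between $\log(b/a)$ and $(1+1/a)\log(b/a)$. So (5), (6) and Step 2 prove (a)–(c) for $k\le n^5$.

*Step 4: very large $k$.* Except with probability $O(n^{-3})$, no two of the $n$ observations are within $n^{-5}$ of each other. For $k>n^5$ we then have $\bar p_k(X_{t+1}\mid X^t)=k/(t+k)\le1$, so $\Lambda_k(a,b)\ge\Lambda_1(a,b)$. This gives (a). It also gives (c), by (b) for $k=1$, because $D_1>0$ and $K\log(b/a)\le(b-a)K/n_0=o(b-a)$.

*Step 5: the initial segment.* Step 3 also applies to the fixed predictor $f_k$, and gives $\log\big(f(X^{n_0})/f_k(X^{n_0})\big)\le2n_0D_k+\Delta$. Furthermore,
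$$\frac{f_k(X^t)}{\bar p_k(X^t)}=\binom{t+k-1}{k-1}\cdot\frac{t!}{\prod_jN_j!}\prod_jP_j^{N_j}\le\binom{t+k}k\le\Big(\frac{e(t+k)}k\Big)^k.$$
Taking $t=n_0\ge k$ proves (d). ∎

### A.3 Proofs of Theorem 2 and Corollary 3

Fix a small $\varepsilon<\delta/4$, and apply Lemma 9 with $\kappa=\gamma+\varepsilon$ and $\kappa'=\gamma+2\varepsilon$. We work on $E_n$ with $n$ large. Constants in $O(\varepsilon)$ depend only on $\beta$. Write $\Lambda_s(b)=\log\big(f(X^b)/q_s(X^b)\big)$.

For real $k>0$, define the ideal cost $c_k(a,b)=(b-a)Bk^{-\beta}+\frac k2\log(b/a)$. Differentiating in $k$ shows that
$$\min_{k>0}c_k(a,b)=G(b)\,h\big(\log(b/a)\big),\quad\text{attained at }k=\Big(\frac{2\beta B(b-a)}{\log(b/a)}\Big)^\gamma.\tag{7}$$
Put $\tilde k=k$ if $\log n\le k\le K$, and $\tilde k=K$ otherwise. We claim that, for all $k$ and $n_0\le a\le b\le n$,
$$\Lambda_k(a,b)\ge(1-2\varepsilon)\,c_{\tilde k}(a,b)-\Delta.\tag{8}$$

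- For $\log n\le k\le K$, this follows from Lemma 9(b) and regularity.
- For $k>K$, use Lemma 9(c) and $(b-a)K^{-\beta}\le nK^{-\beta}\log(b/a)=o(K)\log(b/a)$.
- For $k<\log n$, note that no $D_k$ vanishes, since otherwise $D_{jk}=0$ for all $j$. Hence $D_k\ge c(\log n)^{-\beta}$, whereas $c_K(a,b)/(b-a)$ is polynomially small. Now use Lemma 9(b).

*Lower bound.* Let $n^{1-\varepsilon}\le b\le n$, and let $s$ have at most $j\le n^{\gamma/2}$ switches before time $b$. We show that
$$\Lambda_s(b)\ge(1-O(\varepsilon))\,\Phi^j(\rho_n)\,G(b).\tag{9}$$
Put $U=\log(b/n_0)$ and $y=\gamma U^\delta$, so that $y\ge(1-O(\varepsilon))\rho_n$. Write the switch-points in $(n_0,b)$ as $be^{-u_i}$, with $0=u_0\le u_1\le\dots\le u_j\le U$, padding with zeros if there are fewer than $j$. By (7), the ideal costs of the segments of $(n_0,b]$ sum to at least
$$G(b)\Big[\sum_{i=1}^je^{-\gamma u_{i-1}}h(u_i-u_{i-1})+e^{-\gamma u_j}h(U-u_j)\Big].$$
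For $0\le u\le U$ we have $h(U-u)\ge y(1-e^{u-U})(1-u/U)$. Therefore
$$e^{-\gamma u}h(U-u)\ge e^{-\gamma u}y-y\Big(e^{-\gamma U}+\frac1{\gamma U}\Big)=e^{-\gamma u}y-o(1).$$
By (4), the bracket is at least $\Phi^j(y)-o(1)$. By Lemma 8(i), this is at least $(1-O(\varepsilon))\Phi^j(\rho_n)$. Now apply (8) after time $n_0$ and Lemma 9(a) before it. The additive errors total at most $(j+2)\Delta=o(G(b))$, which proves (9).

*Upper bound.* We show that for every $m\le n^{\gamma/2}$, some strategy with at most $m$ switches and indices at most $n$ satisfies
$$\Lambda_s(n)\le(1+O(\varepsilon))\,\Phi^m(\rho_n)\,G(n).\tag{10}$$
Take a minimizer in (4) for $x=\rho_n$, and replace each $u_i$ by $\min\{u_i,(2/\gamma)\log\rho_n\}$. Since $h$ is increasing, this raises the objective by at most $1/\rho_n$. The times $\tau_i=ne^{-u_i}$ are now all $n^{1-o(1)}$.

On each nonempty segment $(\tau_i,\tau_{i-1}]$, use the minimizer in (7). On $(0,\tau_m]$, use $k=(2\beta B\tau_m/\lambda_0)^\gamma$, for which
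$$\tau_mBk^{-\beta}+\tfrac12k\lambda_0=e^{-\gamma u_m}\rho_nG(n).$$
All these indices are $n^{\gamma+o(1)}$. Rounding them changes the ideal costs by a factor $1+o(1)$, and rounding the times changes each cost by $o(1)$.

Lemma 9(b) bounds all losses after time $n_0$, where for the first segment we use $\log(\tau_m/n_0)\le\lambda_0$. Lemma 9(d) bounds the loss up to time $n_0$ by $O(\varepsilon)k\lambda_0+o(G(n))$. Summing gives (10).

*Conclusion.* Since $p_{[m]}$ is a mixture of strategies with $m$ switches, (9), (10) and (1) give
$$\log\frac{f(X^n)}{p_{[m]}(X^n)}=(1\pm O(\varepsilon))\,\Phi^m(\rho_n)\,G(n)$$
on $E_n$, for all $m\le n^{\gamma/2}$. The Borel–Cantelli lemma and $\varepsilon\downarrow0$ give the almost sure statement.

The left side never exceeds $n\log(c_1n)$. Together with (3), this shows that the complement of $E_n$ contributes $O(1)$ to the expectation. Theorem 2 follows.

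For Corollary 3(a), Lemma 8(ii) shows that $x\sim\gamma\lambda^\delta\to\infty$ implies $\Phi(x)\sim\gamma(\beta\log\lambda)^\delta$. Induction gives $\Phi^m(\rho_n)\sim\gamma\lambda_m^\delta$. Part (b) follows from Lemma 8(iii), applied also along subsequences, because $\log^*\rho_n=\log^*n+O(1)$. ∎

### A.4 Proof of Theorem 4

Assume condition 4, and take $m=\log^*n-C-2$. Then $L_m(n)$ is bounded, and $-\log\bar\pi(m)\le\mathrm{Tow}(\log^*n-2)<\log n$. Theorem 1 and (2) give conditions 1 and 2. Each of these implies condition 3, since $\mathcal M^*$ contains nonconstant densities.

Now assume condition 3, say $R_n(f,p_{\rm sw})\le AG(n)$. By Lemma 8(iii) there is an integer $C$ such that $m=\log^*n-C$ satisfies $\Phi^m(\rho_n)\ge8A$ for all large $n$. By Theorem 2, with probability tending to one,
$$p_{[j]}(X^n)\le e^{-4AG(n)}f(X^n)\qquad\text{for all }j<m.$$

Suppose that $\bar\pi(m)\le e^{-n}$ for infinitely many $n$. For these $n$, Markov's inequality gives
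$$\sum_{j\ge m}\pi_{\rm m}(j)\,p_{[j]}(X^n)\le ne^{-n}f(X^n)$$
with probability at least $1-1/n$. Then $\log\big(f(X^n)/p_{\rm sw}(X^n)\big)\ge3AG(n)$ with probability tending to one. By (3), this contradicts the assumed risk bound.

Hence $-\log\bar\pi(m)\le n\le\mathrm{Tow}(m+C)$ for all large $n$, and so for all large $m$. Increasing $C$ covers the remaining $m$. ∎

### A.5 Proof of Theorem 5

We keep the notation of Section A.3. Almost surely, $E_n$ holds for all large $n$. For any set $S$ of strategies,
$$\pi(S\mid X^n)\le\pi(S)\,\exp\Big(-\inf_{s\in S}\Lambda_s(n)\Big)\,\frac{f(X^n)}{p_{\rm sw}(X^n)}.\tag{11}$$
Call $S$ *negligible* if its posterior mass is eventually at most $e^{-cG(n)}$. If, outside a negligible set, the index used for $X_{n+1}$ lies in a given set of at most $n$ integers, then $\hat k_n$ eventually lies in that set.

For a strategy $s$, let $a\ge0$ be its last switch-point not exceeding $n$. Let $k$ be the index it uses for $X_{n+1}$, and put $\ell=\log\big(n/\max\{a,n_0\}\big)$.

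*(a)* Write $\lambda=\lambda_m(n)$ and $\Gamma=\gamma\lambda^\delta G(n)$. By (10) and (1),
$$\log\big(f(X^n)/p_{\rm sw}(X^n)\big)\le(1+O(\varepsilon))\Gamma.$$

Suppose $m\ge1$ and $\ell<(1-\varepsilon)\lambda$. Then $a\ge n^{1-\varepsilon}$, and at most $m-1$ switches precede $a$. Since $\Phi^{m-1}(\rho_n)\asymp L_{m-1}(n)^\delta=e^{\gamma\lambda}$, inequality (9) at $b=a$ and Lemma 9(a) give
$$\Lambda_s(n)\ge c\,e^{\gamma(\lambda-\ell)}G(n)-\Delta\ge c\,e^{\varepsilon\gamma\lambda}G(n).$$
This eventually exceeds every multiple of $\Gamma$, so these strategies are negligible.

For all other strategies, and for all strategies when $m=0$, we have $\ell\ge(1-O(\varepsilon))\lambda\to\infty$. Apply (8) to the last segment and Lemma 9(a) to the rest:
$$\Lambda_s(n)\ge(1-O(\varepsilon))\big(nB\tilde k^{-\beta}+\tfrac12\tilde k\lambda\big)=(1-O(\varepsilon))\,\psi(\tilde k/k_n)\,\Gamma.$$
Here $\psi(u)=\gamma u^{-\beta}+\delta u$ is strictly convex, with minimum $\psi(1)=1$.

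Given $\eta>0$, choose $\varepsilon$ small. By (11), strategies with $|\tilde k/k_n-1|>\eta$ are then negligible. The remaining ones have $\tilde k=k$, because $K/k_n\to\infty$. Hence $\hat k_n\sim k_n$. The claim about the divergence follows from Lemma 9(e), since $k_n/n=o(k_n^{-\beta})$.

*(b)* Here $\bar\pi(j)\asymp e^{-\mathrm{Tow}(j)}$. By (10) and (1), for every $j\le\log^*n$,
$$\log\frac{f(X^n)}{p_{\rm sw}(X^n)}\le(1+O(\varepsilon))\,\Phi^j(\rho_n)\,G(n)-\log\bar\pi(j).\tag{12}$$
Taking $j=\log^*n-2$ bounds this by $AG(n)$, for a constant $A$ independent of small $\varepsilon$. So strategies with $\Lambda_s(n)>2AG(n)$ are negligible.

Strategies with at least $\log^*n$ switches have prior mass $O(e^{-n})$. By Markov's inequality and Borel–Cantelli, they eventually contribute at most $Cn^2e^{-n}f(X^n)$ to $p_{\rm sw}(X^n)$. They are negligible too.

By (9) and Lemma 8(iii), each remaining strategy makes $j\in[\log^*n-C,\log^*n]$ switches up to time $n$. This proves the first claim. For these $j$, Lemma 8(iii) places $y=\Phi^{j-1}(\rho_n)$ in a fixed compact subset of $(1,\infty)$. Thus $\Phi(y)\le(1-3\zeta)y$ for some $\zeta>0$ independent of $\varepsilon$. Define $\ell_0$ by $e^{-\gamma\ell_0}=1-\zeta$.

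Consider the strategies with $j$ switches up to time $n$ and $\ell\le\ell_0$. Their prior mass is at most $\bar\pi(j)$. By (9) at $b=a$ and Lemma 9(a), they satisfy
$$\Lambda_s(n)\ge(1-O(\varepsilon))(1-\zeta)\,y\,G(n).$$
Insert this into (11), together with (12) for the same $j$. The factors $\bar\pi(j)$ cancel, and for small $\varepsilon$ the posterior mass is at most $e^{-\zeta G(n)}$.

Outside a negligible set, therefore, $\ell>\ell_0$ and $\Lambda_s(n)\le2AG(n)$. By (8) and Lemma 9(a),
$$n(1-e^{-\ell_0})B\tilde k^{-\beta}+\tfrac12\tilde k\ell_0=O(n^\gamma).$$
This forces $\tilde k\asymp n^\gamma$, and hence $\tilde k=k$. So $\hat k_n\asymp n^\gamma$, and Lemma 9(e) completes the proof. ∎

### A.6 Proof of Theorem 6

In both parts, the *age* of a time $t$ is $\log(n/t)$.

*(a)* The function $g(v)=\min_k(ne^{-v}D_k+k)$ is nonincreasing, and
$$g(0)\le H_n,\qquad\int_0^{\log n}g(v)\,dv=\int_1^n\min_k\Big(D_k+\frac kt\Big)dt\le H_n.$$
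Put $v_j=\nu^j-1$, so that $v_{m+1}\ge\log n$. For each $j$ with $v_j<\log n$, predict the outcomes with ages in $[v_j,v_{j+1}]$ by the model attaining $g(v_j)$. Boundary outcomes go to the smaller $j$. This takes at most $m$ switches, and all indices are at most $g(0)\le n\log c_1+1$.

By (2), segment $j$ has risk at most
$$(1+v_{j+1}-v_j)\,g(v_j)\le\nu^{j+1}g(v_j).$$
For $j=0$ this is at most $\nu H_n$. For $j\ge1$ it is at most $2\nu\int_{v_{j-1}}^{v_j}g$, because $v_j-v_{j-1}\ge\nu^j/2$. The total is at most $3\nu H_n$, and (1) finishes the proof.

*(b) Construction.* For $k\ge2$ a power of two, let $\omega_k$ be alternately $+1$ and $-1$ on the $k$ equal bins. For $n$ a large power of $16$, put $M=n^{1/4}$, and choose $J$ with $V:=2^J\in[\frac18\log n,\frac14\log n]$. For $0\le j\le J$, define
$$k_j=M2^{-j},\qquad\tau_j=ne^{-2^j},\qquad\alpha_j=\sqrt{k_j/\tau_j}\le n^{-1/4}.$$
Call $\sum_j\alpha_j\omega_{k_j}$ the block belonging to $n$.

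Let $f$ be $1$ plus the sum of these blocks over a sequence of values of $n$. Take the sequence so sparse that all frequencies $k_j$ are distinct and increase from block to block, and all amplitudes sum to at most $\frac12$. Require also that the squared amplitudes in the blocks after $n$ sum to at most $1/n$. Fix $n$ in the sequence.

*The benchmark.* Bounding divergence by $\chi^2$-distance and using orthogonality,
$$D_{k_j}\le2\sum_{i<j}\alpha_i^2+\frac2n.$$
Use $k_j$ on $(\tau_j,\tau_{j-1}]$, with $\tau_{-1}=n$, and use $k_J$ also before $\tau_J$. The term $\alpha_i^2$ is paid only up to time $\tau_i$, so the approximation errors sum to at most $2\sum_ik_i+2=O(M)$. The terms $k/i$ sum to at most $\sum_jk_j(1+2^j)+k_J(1+\log n)$. Hence
$$H_n=O(M\log V).\tag{13}$$

Now let $k\le k_j/4$, not necessarily a power of two. At least half of the $k_j/2$ periods of $\omega_{k_j}$ contain no breakpoint of $f_k$. On each such period $Q$ we have $\int_Q(f-f_k)\,\omega_{k_j}=\alpha_j|Q|$. Thus $\|f-f_k\|_1\ge\alpha_j/2$, and Pinsker's inequality gives
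$$D_k\ge\alpha_j^2/8\qquad(k\le k_j/4).\tag{14}$$
With $j=0$, this shows $H_n\ge\min_k(nD_k+k)\ge M/4$.

*The cost of a segment.* Apply Lemma 9 with $\varepsilon=\frac12$, $\kappa=\frac14$ and $\kappa'=\frac12$, so that $K=M$, and work on $E_n$. Put $a_0=\lceil ne^{-V}\rceil\ge n_0$. Consider a segment $(a,b]\subseteq(a_0,n]$ whose endpoints have ages $v'>v$, and put $\sigma=(1+v')/(1+v)$. We claim that, if $\sigma\ge12$, then for every $k$,
$$\Lambda_k(a,b)\ge cM\frac\sigma{\log\sigma}-\Delta.\tag{15}$$
Let $w=4(1+v)\log\sigma$. Then $w\le(\sigma-1)(1+v)=v'-v\le V$, so some $j\le J$ satisfies $w\le2^j<2w$.

If $k\le k_j/4$, then $b-a\ge b/2$ and (14) give
$$(b-a)D_k\ge\frac M{16}\,2^{-j}e^{2^j-v}\ge\frac M{16}\,e^{2^j/4}\ge\frac{M\sigma}{16}.$$
If $k>k_j/4$, then
$$\frac{\min\{k,M\}}2\log\frac ba\ge\frac{M(v'-v)}{16w}=\frac{M(\sigma-1)}{64\log\sigma}.$$
In both cases (15) follows from Lemma 9(b,c).

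*Conclusion.* A strategy with $m$ switches cuts $(a_0,n]$ into at most $m+1$ segments. Their ratios $\sigma_i$ have product $1+\log(n/a_0)\ge V$. We bound pieces to which (15) is not applied by Lemma 9(a). For $m=O(\log\log n)$, all additive errors together are $o(M)$.

For fixed $m$, some $\sigma_i$ is at least $V^{1/(m+1)}$. By (15), (3) and (13),
$$\frac{R_n(f,p_{[m]})}{H_n}\ge c\,\frac{V^{1/(m+1)}}{\log^2V}.$$
Part (a) supplies the matching upper bound.

For $m=o(\log\log n)$, put $\sigma_*=V^{1/(2m+2)}\to\infty$. The segments with $\sigma_i<\sigma_*$ contribute at most $\frac12\log V$ to $\sum_i\log\sigma_i$, so the others contribute at least $\frac12\log V$. Since $\sigma/\log^2\sigma$ increases for $\sigma\ge12$,
$$\sum_{i:\,\sigma_i\ge\sigma_*}\frac{\sigma_i}{\log\sigma_i}\ge\frac{\sigma_*}{\log^2\sigma_*}\cdot\frac{\log V}2.$$
By (15), (3) and (13), the ratio $R_n(f,p_{[m]})/H_n$ is at least $c\,\sigma_*/\log^2\sigma_*$, which tends to infinity. ∎
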